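# The Envelope Theorem from a Single Sequence of Saddle-Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the envelope theorem of Marimon and Werner (2021), which expresses the one-sided derivatives of a value function as a max-min over solutions and multipliers. We assume continuity of the objective, the constraints and their derivatives in the parameter, a compact and upper hemi-continuous constraint set, a weak Slater condition, and the existence of saddle-points nearby. The proof follows one convergent sequence of saddle-points and tests a classical inequality at the limit of that sequence. This replaces the usual separate estimates of the upper and lower derivatives. The only tools are the Bolzano–Weierstrass and mean value theorems. The original assumptions of a convex choice set and of lower hemi-continuity are not needed. We also verify the envelope selection condition directly in the partnership problem with bounded utility and bounded, strictly positive Pareto weights.

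**Keywords:** Envelope theorem, Saddle-points, Directional derivatives, Recursive contracts.

**JEL Classification:** C60, C61, D86.

## 1 Introduction

The envelope theorem computes the slope of a value function by differentiating the Lagrangian with the solution and the multiplier held fixed. When there are several solutions or multipliers, the recipe gives several answers, and the value function may have a kink. Theorem 1 of Marimon and Werner (2021), henceforth MW, resolves the ambiguity: the right-hand derivative is the maximum over solutions of the minimum over multipliers of these answers. It assumes that saddle-points exist, but it requires neither concavity nor a compact choice set. MW derive from it their differentiability criteria and their formulas for sub- and superdifferentials.

The proofs of such formulas that we know have two halves. One bounds the upper limit of the difference quotient by a max-min, and the other bounds the lower limit by a min-max. The minimax inequality then joins them. In MW the halves rest on two auxiliary marginal functions, a dual characterization of saddle-points, and three applications of the Maximum Theorem.

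This paper makes the division unnecessary. Let the parameter approach its limit from the right, along a sequence for which the saddle-points converge. Every saddle-point of the limiting problem gives a lower and an upper bound on the difference quotient. If we use the limit of the sequence itself, the two bounds converge to the same number. So along this sequence the ordinary envelope formula holds, just as if the saddle-point were unique. The bounds from the other saddle-points then say that this number is the max-min.

We obtain three results. First, we prove MW's Theorem 1 in full, without convexity of the choice set or lower hemi-continuity of the constraints. Second, the same proof covers their extension to constrained saddle-point problems. Third, since MW regard the *envelope selection condition* as their principal contribution, we give a direct proof of their Proposition 2, which establishes its sufficiency in the partnership problem.

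The max-min formula goes back to Gross (1954) and Mills (1956) for matrix games, and to Gol'shtein (1972) and Hogan (1973) for concave programs. Danskin (1967) treats maximization over a fixed set. Our inequality (13) is classical. It underlies the proofs of Milgrom and Segal (2002) and of MW, which are the closest to ours.

The shortest earlier arguments we know are that of Correa and Seeger (1985), as presented by Delfour and Zolésio (2011, Chapter 10), and the "derived game" argument in Mertens, Sorin and Zamir (2015, Chapter I). They work with sequences and need no Maximum Theorem, and they already show that the derivative is the value of a game played on the optimal strategies. But they keep the two halves, as does the more recent extension of Sturm (2020). They also assume compact strategy sets or the convergence of optimal strategies, which in the present setting has to be proved.

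Our saving over MW's proof is thus most of its apparatus. Our saving over these shortest arguments is smaller: one limit replaces two one-sided estimates. The step responsible is the test at the limit point. We have not found it in earlier proofs, although so elementary a step may have been noticed before.

Section 2 states the envelope theorem and illustrates the argument. Section 3 treats the envelope selection condition. Appendix A contains the complete proof of the theorem, and Appendix B its extension to saddle-point problems.

## 2 The Envelope Theorem

Let $X\subset\Re^m$ and $Y\subset\Re^p$, and let $f$ and $h_1,\dots,h_k$ be real functions on $X\times Y$. The value function is

$$V(x)=\max_{y\in\Gamma(x)}f(x,y),\qquad \Gamma(x)=\{y\in Y: h(x,y)\ge 0\}.\tag{1}$$

Write $\mathcal L(x,y,\lambda)=f(x,y)+\lambda h(x,y)$, where juxtaposition of vectors denotes the scalar product. A *saddle-point at $x$* is a pair $(y^*,\lambda^*)\in Y\times\Re^k_+$ with

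$$\mathcal L(x,y,\lambda^*)\le\mathcal L(x,y^*,\lambda^*)\le\mathcal L(x,y^*,\lambda)\quad\text{for all } y\in Y,\ \lambda\in\Re^k_+.\tag{2}$$

The right inequality forces $h(x,y^*)\ge0$ and $\lambda^*h(x,y^*)=0$. The left one then gives $f(x,y)\le f(x,y^*)$ for $y\in\Gamma(x)$. So the middle term of (2) equals $f(x,y^*)=V(x)$.

Let $Y^*(x)$ and $\Lambda^*(x)$ be the sets of first and second components of saddle-points at $x$. For $y^*\in Y^*(x)$ and $\lambda^*\in\Lambda^*(x)$ we therefore have

$$\mathcal L(x,y,\lambda^*)\le V(x)\le\mathcal L(x,y^*,\lambda)\quad\text{for all } y\in Y,\ \lambda\in\Re^k_+.\tag{3}$$

Since (3) implies (2), the set of saddle-points is $Y^*(x)\times\Lambda^*(x)$.

Fix $x_0\in\operatorname{int}X$. Our assumptions are:

**A1.** The functions $f$ and $h_i$ are continuous in $(x,y)$.

**A2.** The set $\Gamma(x_0)$ is compact.

**A3.** The correspondence $\Gamma$ is upper hemi-continuous at $x_0$.

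**A4.** For each $i$ there is $\hat y_i\in\Gamma(x_0)$ with $h_i(x_0,\hat y_i)>0$.

**A5.** A saddle-point exists at every $x$ in a neighborhood of $x_0$.

Each is implied by MW's assumption of the same name. They impose these conditions throughout $X$, and require in addition that $Y$ be convex and $\Gamma$ lower hemi-continuous.

**Theorem 1.** *Let $X\subset\Re$. Assume A1–A5, and let $\partial f/\partial x$ and $\partial h_i/\partial x$ be continuous in $(x,y)$. Put $Y^*=Y^*(x_0)$, $\Lambda^*=\Lambda^*(x_0)$ and*

$$K(y,\lambda)=\frac{\partial f}{\partial x}(x_0,y)+\lambda\frac{\partial h}{\partial x}(x_0,y).$$

*Then both one-sided derivatives of $V$ exist at $x_0$, and*

$$V'(x_0+)=\max_{y\in Y^*}\min_{\lambda\in\Lambda^*}K(y,\lambda)=\min_{\lambda\in\Lambda^*}\max_{y\in Y^*}K(y,\lambda),\tag{4}$$

$$V'(x_0-)=\min_{y\in Y^*}\max_{\lambda\in\Lambda^*}K(y,\lambda)=\max_{\lambda\in\Lambda^*}\min_{y\in Y^*}K(y,\lambda).\tag{5}$$

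*Proof:* see Appendix A.

For $X\subset\Re^m$, with $D_xf$ and $D_xh_i$ continuous, we may apply the theorem to the scalar parameter $s$ in $x_0+sd$, which inherits A1–A5. This gives the derivative in any direction $d$:

$$V'(x_0;d)=\max_{y\in Y^*}\min_{\lambda\in\Lambda^*}D_x\mathcal L(x_0,y,\lambda)\,d=\min_{\lambda\in\Lambda^*}\max_{y\in Y^*}D_x\mathcal L(x_0,y,\lambda)\,d.\tag{6}$$

The proof also identifies saddle-points at which the ordinary envelope formula is valid.

**Corollary 1.** *Under the assumptions of Theorem 1, let $(\bar y,\bar\lambda)$ be a limit of saddle-points at parameters $x_n>x_0$ with $x_n\to x_0$. Then $V'(x_0+)=K(\bar y,\bar\lambda)$.*

**Example 1.** *(Selection by the limit)*

Let $X=(-1,1)$, $Y=[-1,\infty)\times[0,1]$ and $x_0=0$. Maximize $y_1$ subject to

$$xy_2-y_1\ge0,\qquad x(1-y_2)-y_1\ge0.$$

Here $Y^*=\{0\}\times[0,1]$ and $\Lambda^*=\{\lambda\ge0:\lambda_1+\lambda_2=1\}$. On $Y^*\times\Lambda^*$, the function $K(y,\lambda)=\lambda_1y_2+\lambda_2(1-y_2)$ takes every value in $[0,1]$. For $x\ne0$ the only saddle-point is $y=(x/2,1/2)$, $\lambda=(1/2,1/2)$. At its limit $K$ equals $1/2$, which is the slope of $V(x)=x/2$.

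## 3 The envelope selection condition

In the partnership problem, $I$ agents have bounded endowments $e_t\in\Re^I_+$ and outside options $v_t\in\Re^I$ at dates $t\ge0$. For a consumption plan $c=\{c_t\}$ with $c_t\in\Re^I_+$, define continuation utilities and unused resources by

$$U_t(c)=\sum_{n\ge0}\beta^nu(c_{t+n}),\qquad r_t(c_t)=\sum_i(e_{i,t}-c_{i,t}),$$

where $u$ is applied to each coordinate. The planner's value at date $t$, for weights $\mu\in\Re^I_+$, is

$$W_t(\mu)=\sup\{\mu U_t(c):\ r_\tau(c_\tau)\ge0\text{ and }U_\tau(c)\ge v_\tau\text{ for all }\tau\ge t\}.\tag{7}$$

A plan is *feasible* if it meets these constraints from date 0. The partnership problem is (7) at $t=0$ with given weights $\mu_0$. We use only the following parts of MW's assumptions:

**P1.** The function $u:\Re_+\to\Re_+$ is bounded, $0<\beta<1$, and $\mu_0$ is strictly positive.

**P2.** A feasible plan exists.

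The Lagrangian of the problem is

$$\mathcal H(c,\lambda,\mu,\gamma)=\sum_{t\ge0}\beta^t\ell_t,\qquad \ell_t=\mu_{t+1}u(c_t)-(\mu_{t+1}-\mu_t)(v_t+\lambda_{t+1})+\gamma_tr_t(c_t).\tag{8}$$

All variables are nonnegative. The Lagrangian is maximized over $(c,\lambda)$, and minimized over $\gamma$ and bounded sequences $\{\mu_t\}_{t\ge1}$.

A sequence $(c^*,\lambda^*,\mu^*,\gamma^*)$ with $\mu_0^*=\mu_0$ is *generated by the Bellman equation* if, for every $t$, $(c_t^*,\lambda^*_{t+1};\mu^*_{t+1},\gamma_t^*)$ is a saddle-point of $\ell_t+\beta W_{t+1}(\mu_{t+1})$ given $\mu_t=\mu_t^*$. The first-order condition for $\mu_{t+1}$ reads

$$u(c_t^*)-(v_t+\lambda^*_{t+1})+\beta\phi_{t+1}=0,\qquad\phi_{t+1}\in\partial W_{t+1}(\mu^*_{t+1}).\tag{9}$$

**Proposition 1.** *Assume P1–P2. Let $(c^*,\lambda^*,\mu^*,\gamma^*)$ be generated by the Bellman equation, with $\mu^*$ bounded and with subgradients $\phi_{t+1}$ satisfying (9) for $t\ge0$. It is a saddle-point of $\mathcal H$ if and only if the envelope selection condition*

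$$\phi_t=v_t+\lambda^*_{t+1}\quad\text{for all }t\ge1\tag{10}$$

*holds. In that case $c^*$ solves the partnership problem.*

*Proof:* Maximality in $\lambda_{t+1}$ gives $\mu^*_{t+1}\ge\mu^*_t$, so all weights are strictly positive. Minimality in $\gamma_t$ gives $r_t(c^*_t)\ge0$ and $\gamma^*_tr_t(c^*_t)=0$. Let $B=\sup u/(1-\beta)$. Raising one weight by $\epsilon$ raises $W_t$ by an amount in $[0,B\epsilon]$, so $\phi_t\in[0,B]^I$ for $t\ge1$.

For a feasible plan $c$, put $\lambda^c_{t+1}=U_t(c)-v_t\ge0$. With this choice,

$$\ell_t=\mu_tU_t(c)-\beta\mu_{t+1}U_{t+1}(c)+\gamma_tr_t(c_t).$$

For bounded $\mu$ the sum telescopes:

$$\mathcal H(c,\lambda^c,\mu,\gamma)=\mu_0U_0(c)+\sum_{t\ge0}\beta^t\gamma_tr_t(c_t).\tag{11}$$

Assume (10), and define $\phi_0=v_0+\lambda_1^*$. Then (9) becomes $\phi_t=u(c^*_t)+\beta\phi_{t+1}$, and boundedness gives $\phi_t=U_t(c^*)$. Hence $c^*$ is feasible and $\lambda^*=\lambda^{c^*}$. By (11), $(\mu^*,\gamma^*)$ minimizes $\mathcal H(c^*,\lambda^*,\cdot,\cdot)$, with value $\mu_0U_0(c^*)$. The pair $(c^*,\lambda^*)$ maximizes $\mathcal H(\cdot,\cdot,\mu^*,\gamma^*)$ term by term, because $W_{t+1}$ does not involve $(c_t,\lambda_{t+1})$. So we have a saddle-point. By (11) again, every feasible $c$ satisfies

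$$\mu_0U_0(c)\le\mathcal H(c,\lambda^c,\mu^*,\gamma^*)\le\mu_0U_0(c^*).$$

Conversely, suppose the sequence is a saddle-point. By (9), $v_t+\lambda^*_{t+1}$ is bounded, so $\mathcal H$ is finite there. For $t\ge1$, $\mathcal H$ is affine in $\mu_t$, and by (9) the coefficient is $\beta^t(v_t+\lambda^*_{t+1}-\phi_t)$. It must vanish, since the minimizer $\mu^*_t$ is strictly positive. □

The summation by parts in (11) and the iteration of promised utilities come from Marcet and Marimon (2019). Used directly, they bypass the Euler-equation sufficiency theorem on which MW's proof relies, and with it the concavity and differentiability of $u$.

## 4 Conclusions

Under the assumptions of Theorem 1, multiple solutions and multipliers require no new estimate. Along a convergent sequence of saddle-points, the argument for a unique saddle-point applies unchanged. The same inequality shows that the limit is a saddle-point of the derivative of the Lagrangian, and the max-min formula is the value of that saddle-point.

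# Appendix

## A Proofs in Section 2

**Lemma 1.** *Assume A1–A4. If $x_n\to x_0$ and $(y_n,\lambda_n)$ is a saddle-point at $x_n$, then a subsequence of $(y_n,\lambda_n)$ converges to a saddle-point at $x_0$.*

*Proof:* Since $y_n\in\Gamma(x_n)$, its distance to the compact set $\Gamma(x_0)$ tends to zero by A3. Pass to a subsequence with $y_n\to\bar y\in\Gamma(x_0)$. Adding the $k$ inequalities $\mathcal L(x_n,\hat y_i,\lambda_n)\le V(x_n)=f(x_n,y_n)$ gives

$$\lambda_n\sum_{i=1}^kh(x_n,\hat y_i)\le\sum_{i=1}^k\big[f(x_n,y_n)-f(x_n,\hat y_i)\big].\tag{12}$$

The right side converges. By A4, the vector multiplying $\lambda_n\ge0$ converges to a strictly positive vector. Hence $\lambda_n$ is bounded, and $\lambda_n\to\bar\lambda$ along a further subsequence. Taking limits in (2) shows that $(\bar y,\bar\lambda)$ is a saddle-point at $x_0$. □

**Proof of Theorem 1:** Take any $x_n\to x_0$ with $x_n>x_0$. By A5 and Lemma 1, after passing to a subsequence, there are saddle-points $(y_n,\lambda_n)$ at $x_n$ converging to some $(\bar y,\bar\lambda)\in Y^*\times\Lambda^*$. For every $y\in Y^*$ and $\lambda\in\Lambda^*$, inequality (3) at $x_n$ and at $x_0$ gives

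$$\frac{\mathcal L(x_n,y,\lambda_n)-\mathcal L(x_0,y,\lambda_n)}{x_n-x_0}\le\frac{V(x_n)-V(x_0)}{x_n-x_0}\le\frac{\mathcal L(x_n,y_n,\lambda)-\mathcal L(x_0,y_n,\lambda)}{x_n-x_0}.\tag{13}$$

By the mean value theorem in $x$ and the continuity of $\partial\mathcal L/\partial x$, the left side tends to $K(y,\bar\lambda)$ and the right side to $K(\bar y,\lambda)$.

For $(y,\lambda)=(\bar y,\bar\lambda)$ these limits coincide, so the middle term tends to $K(\bar y,\bar\lambda)$. The limit of (13) for general $(y,\lambda)$ is therefore

$$K(y,\bar\lambda)\le K(\bar y,\bar\lambda)\le K(\bar y,\lambda)\quad\text{for all }y\in Y^*,\ \lambda\in\Lambda^*.\tag{14}$$

The sets $Y^*$ and $\Lambda^*$ are compact, by Lemma 1 with a constant sequence of parameters. By (14), $\min_{\lambda\in\Lambda^*}K(y,\lambda)\le K(\bar y,\bar\lambda)$ for all $y\in Y^*$, with equality at $\bar y$. So $K(\bar y,\bar\lambda)$ is the max-min in (4), and symmetrically it is the min-max.

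Thus every sequence of right difference quotients at $x_0$ has a subsequence converging to this one number, which proves (4). Replacing $x$ by $-x$ gives (5). □

**Proof of Corollary 1:** By Lemma 1, $(\bar y,\bar\lambda)$ is a saddle-point at $x_0$. Apply (13) to the given sequence with $(y,\lambda)=(\bar y,\bar\lambda)$. □

*Remark.* Inequality (12) is the standard Slater bound on multipliers, applied to the uniform lottery over the points $\hat y_i$. Shen, Kübler and Zhou (2025, Appendix C) also bound multipliers using a Slater condition on lotteries. MW bound each coordinate of $\lambda_n$ separately, which needs test points that stay feasible as $x$ moves. After summing, fixed test points suffice, and lower hemi-continuity plays no role.

## B Envelope theorem for saddle-point problems

Let $X\subset\Re$, let $Y$ and $Z$ be subsets of Euclidean spaces, and let $h$ and $g$ take values in $\Re^k$. The Lagrangian

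$$\mathcal L=f(x,y,z)+\lambda h(x,y)+\gamma g(x,z)$$

is maximized over $(y,\gamma)\in Y\times\Re^k_+$ and minimized over $(z,\lambda)\in Z\times\Re^k_+$. Let $V(x)$ be its saddle value. Let $M^*$ and $N^*$ be the sets of maximizing and minimizing components of its saddle-points at $x_0\in\operatorname{int}X$. The next result contains MW's Theorem 4.

**Theorem 2.** *Let $f,h,g$ and their derivatives in $x$ be jointly continuous, and let saddle-points exist at all $x$ near $x_0$. Let the set $\{(y,z)\in Y\times Z:h(x,y)\ge0,\ g(x,z)\le0\}$ be compact at $x_0$ and upper hemi-continuous there. Suppose that for each $i$ it contains, at $x_0$, a point $(\hat y_i,\hat z_i)$ with $h_i(x_0,\hat y_i)>0>g_i(x_0,\hat z_i)$. Then (4) and (5) hold with $M^*,N^*$ in place of $Y^*,\Lambda^*$ and with $K=\partial\mathcal L/\partial x$ at $x_0$.*

*Proof:* The proof of Theorem 1 uses only (3), the continuity of $\partial\mathcal L/\partial x$, and the conclusion of Lemma 1. The first two hold here, so we check the third.

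Let $(y_n,\gamma_n;z_n,\lambda_n)$ be saddle-points at $x_n\to x_0$. Optimality of the multipliers gives $h(x_n,y_n)\ge0\ge g(x_n,z_n)$ and $\lambda_nh(x_n,y_n)=\gamma_ng(x_n,z_n)=0$. In particular, $(y_n,z_n)$ converges in $Y\times Z$ along a subsequence. The deviations $(\hat y_i,\gamma_n)$ and $(\hat z_i,\lambda_n)$ give

$$f(x_n,\hat y_i,z_n)+\lambda_nh(x_n,\hat y_i)\le f(x_n,y_n,z_n)\le f(x_n,y_n,\hat z_i)+\gamma_ng(x_n,\hat z_i).$$

Summing over $i$ bounds $\lambda_n$ and $\gamma_n$, as in (12). A further subsequence therefore converges, and by continuity its limit is a saddle-point at $x_0$. □
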